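# Inverse reinforcement learning with anticipated disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a reward becomes identifiable when the demonstrator anticipates an additive disturbance instead of ignoring it. The analysis is local. It covers analytic control-affine systems with $n$ states, $m<n$ inputs and a controllable linearization, analytic rewards $Q(x)+u^TRu$ with diagonal $R$, and disturbances with $N$ distinct undamped modes. An explicit threshold $N^*$ is obtained from the controllability indices; for one input it is $n(n-1)/2$. If $N\ge N^*$ and the disturbance enters in generic directions, then the policy and $R$ determine $Q$ without any choice of features. Under a coupling condition on the inputs, the policy alone then determines the reward up to scale. If $N<N^*$, uniqueness fails for every linear system, whatever the directions. In the identifiable case, given known dynamics, finitely many features and a nonresonance condition, almost every single small trajectory reveals the reward.

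## I. Introduction

A learned reward can predict behavior in a new environment only if it is the reward that the demonstrator actually has. Inverse reinforcement learning (IRL) generally cannot guarantee this. Many costs produce the same linear regulator [1], and adding the time derivative of a potential to a reward leaves the policy unchanged [2].

Online methods that converge to one of the equivalent rewards are developed in [3]. For finite-horizon linear-quadratic problems, uniqueness is studied in [4], and the shaping ambiguity of underactuated systems in [5]. Sufficient conditions for uniqueness in linear-quadratic tracking of a fixed target are given in [6]. The closest results are [7] and [8], where demonstrations under different dynamics or discount factors identify the reward of an entropy-regularized decision process under a rank condition. It is also shown in [8] that an exogenous variable, such as wind, prevents identification if the reward may depend on it. In econometrics, variables that affect the future but not the current payoff are a familiar aid to identification [9].

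Self, Abudia and Kamalapurkar [10] consider an observer and a demonstrator exposed to the same disturbance, generated by a linear exosystem. The observer estimates the disturbance, while the demonstrator keeps using its disturbance-free policy. The demonstrator, however, could run the same estimator. If it does so and acts optimally, does it reveal more of its reward, and how rich must the disturbance be for it to reveal everything?

The main contribution of this paper is an answer in terms of the controllability indices $\kappa_1\ge\dots\ge\kappa_m$ of the linearization. With $\gamma_i:=\kappa_i-1$ and $\rho_l:=\gamma_1+\dots+\gamma_l$, let

$$N^*:=\max\left\{n-m,\ \max_{1\le l\le m}\left\lceil\frac{\rho_l(\rho_l+1)}{2l}\right\rceil\right\}.\tag{1}$$

For analytic systems near a linearly controllable equilibrium, any distinct frequencies and generic disturbance directions, the ambiguity in $Q$ for a given $R$ is as follows.

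| Exosystem order | Ambiguity in $Q$ |
|---|---|
| $N<n-m$ | infinite-dimensional if the input matrix is constant |
| $n-m\le N<N^*$ | finite-dimensional, and nonzero for linear systems |
| $N\ge N^*$ | none |

The demonstrator of [10] corresponds to $N=0$. Unlike the uniqueness results cited above, the last row identifies an arbitrary analytic $Q$ from one stationary policy of a nonlinear system. Two facts lead to it: no ambiguity of higher degree survives once the quadratic ambiguity is removed, and the number of modes that removes the quadratic ambiguity can be computed exactly.

Sections II and III fix the notation and the problem. Section IV constructs the policy, Section V reduces identifiability to a rank condition, and Section VI proves the threshold (1). Section VII treats estimation from one trajectory, Section VIII gives examples, and Section IX concludes.

## II. Notation

Subscripts $x,p,\zeta$ denote partial derivatives, gradients are rows, and $\partial_v$ is the derivative along a constant vector $v$. Transposes are never conjugated, and $(a)_+:=\max\{a,0\}$. Functions are identified when they agree near the origin. A *form* is a homogeneous polynomial, and the *order* of an analytic function is the degree of its first nonzero Taylor term. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

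## III. Problem Formulation

Consider a demonstrator with dynamics

$$\dot x=f(x)+g(x)u+C\zeta,\qquad \dot\zeta=A\zeta,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $1\le m<n$, and $\zeta\in\mathbb R^N$. The following assumptions hold throughout.

**Assumption 1.** The functions $f$ and $g$ are analytic near the origin and $f(0)=0$. The pair $F:=f_x(0)$, $B:=g(0)$ is controllable, and $B$ has rank $m$.

**Assumption 2.** The eigenvalues $\mathrm i\omega_1,\dots,\mathrm i\omega_N$ of $A$ are distinct and lie on the imaginary axis.

Thus each sinusoid contributes two modes and a constant bias contributes one.

**Definition 1.** A reward $r(x,u)=Q(x)+u^TRu$ is *admissible* if $Q=O(\|x\|^2)$ is analytic, $R=\operatorname{diag}(r_1,\dots,r_m)>0$, and

$$F^T\Pi+\Pi F-\Pi BR^{-1}B^T\Pi+\tfrac12Q_{xx}(0)=0$$

has a symmetric solution $\Pi$ for which $F_c:=F-BR^{-1}B^T\Pi$ is Hurwitz. It is *coupled* if, in addition, the graph on $\{1,\dots,m\}$ formed by the nonzero entries of $B^T\Pi B$ is connected.

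The matrix $\Pi$ exists whenever $Q_{xx}(0)>0$. Coupling is automatic for $m=1$. Some such condition is needed to identify $R$, since the rewards of noninteracting subsystems can be scaled separately.

As in [10], the demonstrator minimizes the integral of $r$. Here it also knows $\zeta(t)$ exactly, which idealizes a converged disturbance estimator. The objective is to decide when its policy determines $r$.

## IV. Disturbance Compensation

Under a persistent disturbance the total cost usually diverges, so optimality is understood in the overtaking sense. The following lemma is in the tradition of [11], [12]. A proof is included because analyticity in $\zeta$ is needed.

**Lemma 1.** *For each admissible reward there is a unique analytic $V(x,\zeta)$, with $V(0,\zeta)=0$ and $V(x,0)=x^T\Pi x+O(\|x\|^3)$, such that for some function $\chi$ and all $u$,*

$$V_x(f+gu+C\zeta)+V_\zeta A\zeta+r-\chi(\zeta)=(u-\mu)^TR(u-\mu),\tag{3}$$

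*where $\mu:=-\frac12R^{-1}g^TV_x^T$. For small initial data, any other control whose state remains small costs more than $u=\mu(x,\zeta)$ on all sufficiently long horizons.*

*Proof.* Let $H:=p^Tf+Q-\frac14p^TgR^{-1}g^Tp$, and consider

$$\dot x=H_p^T+C\zeta,\qquad \dot p=-H_x^T.\tag{4}$$

In the coordinates $(x,p-2\Pi x)$, the linear part is block triangular with diagonal blocks $F_c$ and $-F_c^T$. It therefore has exactly one bounded solution on $[0,\infty)$ for each $x(0)$ and each bounded forcing. By the analytic implicit function theorem in spaces of bounded functions, (4) has a unique small bounded solution for small $(x(0),\zeta(0))$, and it depends analytically on these data. By uniqueness, $p(t)=\Lambda(x(t),\zeta(t))$ for an analytic $\Lambda$ with $\Lambda_x(0,0)=2\Pi$.

The Jacobian of the resulting closed loop is close to $F_c$. Hence small trajectories with the same $\zeta$ approach each other exponentially, even for complex initial data. The symplectic product of two variations in $x(0)$ is conserved by (4) and tends to zero, so $\Lambda_x$ is symmetric. Thus $\Lambda=V_x^T$ with $V(0,\zeta)=0$.

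The second equation in (4) now says that $H(x,V_x^T)+V_xC\zeta+V_\zeta A\zeta$ is independent of $x$, which is (3). Conversely, any $V$ as in the statement generates small bounded solutions of (4), so $V$ is unique.

Let $x^*$ be the trajectory under $\mu$. By (3), the excess cost of another pair $(x,u)$ on $[0,T]$ is

$$\int_0^T(u-\mu)^TR(u-\mu)\,dt+V(x^*(T),\zeta(T))-V(x(T),\zeta(T)).$$

If the integral diverges, so does the excess cost. Otherwise contraction gives $x-x^*\to0$, and the excess cost tends to the positive limit of the integral. ∎

The function $\mu$ is called the *policy*. The policy used in [10] is $\mu(x,0)$.

Let the *ambiguity space* $\mathcal A$ consist of the analytic functions $q(x)=O(\|x\|^2)$ for which some analytic $\Phi(x,\zeta)$, with $\Phi(0,\zeta)=0$ and $\Phi_x(0,0)=0$, satisfies

$$\Phi_xg=0,\qquad \Phi_x(f+C\zeta)+\Phi_\zeta A\zeta+q(x)=\Phi_x(0,\zeta)C\zeta.\tag{5}$$

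This vector space does not depend on the reward. Its role follows from the usual comparison of value functions [2], [7].

**Lemma 2.** *Let $r$ be admissible. The admissible rewards with the same policy and the same $R$ are exactly $r+q$, $q\in\mathcal A$. If $r$ is coupled, every admissible reward with the same policy is a positive multiple of one of these.*

*Proof.* Subtracting two copies of (3) with the same $\mu$ and $R$ gives (5) for $\Phi=V'-V$; the right-hand side is found by setting $x=0$. Conversely, adding (5) to (3) gives (3) for $r+q$ and $V+\Phi$, with the same $\mu$. The quadratic terms at $\zeta=0$ show that $r+q$ is admissible, with the same $F_c$.

If $(Q',R')$ has the same policy, then $R'R^{-1}B^T\Pi=B^T\Pi'$, so $R'R^{-1}B^T\Pi B$ is symmetric. Hence $r_i'/r_i=r_j'/r_j$ whenever $(B^T\Pi B)_{ij}\neq0$. Coupling makes $R'$ a multiple of $R$. ∎

## V. Reduction to a Rank Condition

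### A. Homogeneous Equations

Let $\mathcal L$ denote differentiation along the vector field $Fx$. For $k\ge2$ and any square matrix $A$, let $\mathcal N_k(A,C)$ be the space of pairs $(\phi,\psi)$, with $\phi$ a form of degree $k$ and $\psi$ a row of $N$ forms of degree $k-1$, such that

$$\partial_b\phi=0,\quad\partial_b\psi=0\quad(b\in\operatorname{im}B),\qquad \phi_xC+\mathcal L\psi+\psi A=0.\tag{6}$$

For $k=2$, with $\phi=x^TPx$ and $\psi=2x^TM$, these equations are

$$P=P^T,\quad B^TP=0,\quad B^TM=0,\quad PC+F^TM+MA=0.\tag{7}$$

The *rank condition* is said to hold if (7) has only the zero solution.

Equations (6) are unchanged by state feedback and keep their form under linear changes of coordinates. In studying them, $(F,B)$ can therefore be taken in Brunovský form [13]. Thus there is a basis $e_{i,a}$, $1\le i\le m$, $0\le a\le\gamma_i$, with $Fe_{i,a}=e_{i,a-1}$ for $a\geq1$ and $Fe_{i,0}=0$, and the columns of $B$ are the $e_{i,\gamma_i}$. Let

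$$v_i(s):=\sum_{a=0}^{\gamma_i}s^ae_{i,a}.$$

Then $Fv_i(s)-sv_i(s)\in\operatorname{im}B$, and the vectors $v_i(s)$ span $\mathbb R^n$ when $s$ ranges over any infinite set of reals.

For $v=v_i(s)$ and $\psi$ as in (6),

$$\partial_v\mathcal L\psi=\mathcal L\partial_v\psi+\partial_{Fv}\psi=(\mathcal L+s)\partial_v\psi.$$

Differentiation along $v_i(s)$ therefore lowers the degree and shifts the exosystem:

$$\partial_{v_i(s)}:\ \mathcal N_{k+1}(A,C)\to\mathcal N_k(A+sI,C).\tag{8}$$

Similarly, applying $\mathcal D:=\partial_{v_{i_1}(s_1)}\cdots\partial_{v_{i_{k-1}}(s_{k-1})}$ to (6) gives

$$(\mathcal D\phi)_xC+(\mathcal D\psi)\big(A+(s_1+\dots+s_{k-1})I\big)=0.\tag{9}$$

### B. Analysis

**Lemma 3.** *(a) If $(0,\psi)\in\mathcal N_k(A,C)$, then $\psi=0$. (b) If $\mathcal N_k(A+\nu I,C)=0$ for some real $\nu$, then $\mathcal N_{k'}(A,C)=0$ for all $k'>k$.*

*Proof.* In (a), equation (9) gives $\mathcal D\psi=0$ for all large $s_1,\dots,s_{k-1}$, so $\psi=0$.

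In (b), $\mathcal N_k(A+\nu I,C)$ is the kernel of a matrix that is affine in $\nu$. Being zero for one $\nu$, it is zero for all large $\nu$. By (8), an element of $\mathcal N_{k'}(A,C)$ is annihilated by any $k'-k$ derivatives along vectors $v_i(s)$ with large $s$. These vectors span $\mathbb R^n$, so the element is zero. ∎

**Lemma 4.** *If $q\in\mathcal A$ is nonzero and has order $k$, then $\mathcal N_k(A,C)\ne0$. The same holds if (5) is satisfied only up to terms $O(\|\zeta\|^2)$.*

*Proof.* Write $\Phi=\phi(x)+\psi(x)\zeta+O(\|\zeta\|^2)$, where $\phi=O(\|x\|^2)$ and $\psi(0)=0$. By (5), $\phi$ and $\psi$ have zero derivative along the columns of $g$, and

$$q=-\phi_xf,\qquad \phi_xC+L_f\psi+\psi A=0,$$

where $L_f$ is the derivative along $f$. In particular $\phi\ne0$.

Let $j\ge2$ be the least integer for which the pair of Taylor terms $(\phi_j,\psi_{j-1})$ is nonzero. The lowest-order terms of the equations show that this pair lies in $\mathcal N_j(A,C)$. By Lemma 3(a), $\phi_j\ne0$.

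Choose $K$ with $F+BK$ Hurwitz. The function $q$ has no terms of degree below $j$, and its term of degree $j$ is $-(\phi_j)_x(F+BK)x$. This term is nonzero, because a Hurwitz system has no nonconstant continuous first integral. Hence $j=k$. ∎

The next theorem shows that a test on quadratic rewards settles identifiability among all analytic rewards.

**Theorem 1.** *If the rank condition holds, then $\mathcal A=\{0\}$. If it fails and the system is linear, that is, $f=Fx$ and $g=B$, then $\mathcal A$ contains a nonzero quadratic form.*

*Proof.* If $\mathcal N_2(A,C)=0$, then Lemma 3(b) gives $\mathcal N_k(A,C)=0$ for all $k$, and Lemma 4 gives $\mathcal A=\{0\}$.

Conversely, a nonzero solution of (7) has $P\neq0$ by Lemma 3(a). For a linear system, $\Phi=x^TPx+2x^TM\zeta$ solves (5) with $q=-2x^TPFx$. This form equals $-2x^TP(F+BK)x$, which is nonzero as in Lemma 4. ∎

Fewer modes suffice to leave only finitely many parameters undetermined.

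**Theorem 2.** *(a) If $N\ge n-m$, then for generic $C$ every element of $\mathcal A$ is determined by its Taylor polynomial of degree $\kappa_1$. (b) If $g$ is constant and $\operatorname{rank}[B\ \,C]<n$, as happens whenever $N<n-m$, then $\mathcal A$ is infinite-dimensional.*

*Proof.* (a) Let $k=\kappa_1\ge2$, choose $C_0$ with $\operatorname{rank}[B\ \,C_0]=n$, and let $(\phi,\psi)\in\mathcal N_k(I,C_0)$. Consider the polynomial

$$G(s_1,\dots,s_k):=\partial_{v_{i_1}(s_1)}\cdots\partial_{v_{i_k}(s_k)}\phi.$$

If $1+s_1+\dots+s_{k-1}=0$, then by (6) and (9) the linear form $\mathcal D\phi$ annihilates $B$ and $C_0$, so it is zero. By symmetry, $G$ is divisible by

$$\prod_{b=1}^k\Big(1+\sum_{a\ne b}s_a\Big),$$

which has degree $k-1$ in $s_1$. Since $\phi_xB=0$, the degree of $G$ in $s_1$ is at most $k-2$. Hence $G=0$ for every choice of indices, so $\phi=0$, and Lemma 3(a) gives $\mathcal N_k(I,C_0)=0$.

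Injectivity is an open property, so $\mathcal N_k(I+A/\nu,C_0)=0$ for large $\nu$. Define $S$ by $Se_{i,a}=\nu^ae_{i,a}$, so that $FS=\nu SF$. Composition with $S$ maps $\mathcal N_k(A+\nu I,\nu SC_0)$ injectively into $\mathcal N_k(I+A/\nu,C_0)$. Thus $\mathcal N_k(A+\nu I,C)=0$ for one $C$, and hence for generic $C$. By Lemmas 3(b) and 4, no nonzero element of $\mathcal A$ has order above $\kappa_1$.

(b) Take $a\ne0$ with $a^T[B\ \,C]=0$. For each $k\ge2$, $\Phi=(a^Tx)^k$ solves (5) with $q=-k(a^Tx)^{k-1}a^Tf(x)$. Controllability gives $a^TF\neq0$, so this $q$ has order $k$. ∎

## VI. Minimal Exosystem Order

### A. Polynomial Formulation

In this section all spaces are complex. Identify $y\in\ker B^T$ with the polynomial vector whose entries are $y_i(s)=v_i(s)^Ty$. Then $\ker B^T$ becomes

$$\mathcal H:=\{y\in\mathbb C[s]^m:\ \deg y_i<\gamma_i\},\qquad\dim\mathcal H=n-m.$$

Let $c_j$ be the image under $C$ of an eigenvector of $A$ for $\mathrm i\omega_j$, and let $z_j:=-\mathrm i\omega_j$. Given a symmetric $P$ with $B^TP=0$, (7) can be solved for $M$ exactly when $Pc_j\in(F^T-z_jI)\ker B^T$ for all $j$. The annihilator of this subspace is $\{v:(F-z_jI)v\in\operatorname{im}B\}$, which is spanned by the $v_i(z_j)$. By Lemma 3(a), the rank condition therefore says that $P=0$ is the only solution of

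$$P=P^T,\qquad\operatorname{im}P\subset\mathcal H,\qquad (Pc_j)(z_j)=0,\quad j=1,\dots,N.\tag{10}$$

To classify the possible solutions, define the *slack* of a polynomial vector as $\operatorname{sl}(y):=\min_i(\gamma_i-\deg y_i)$, with $\deg 0=-\infty$. Then $\mathcal H=\{y:\operatorname{sl}(y)\ge1\}$. Every submodule $\mathcal M\subset\mathbb C[s]^m$ of rank $l$ has a basis $y^1,\dots,y^l$, with slacks $w_1\ge\dots\ge w_l$, such that

$$\operatorname{sl}\Big(\sum_ka_ky^k\Big)=\min_k(w_k-\deg a_k)$$

for all polynomials $a_k$. This is the predictable-degree property of column-reduced bases [13, Sec. 6.3], [14], applied after multiplying row $i$ by $s^{\gamma_1-\gamma_i}$.

The elements of $\mathcal M$ with slack at least $a$ thus form a vector space of dimension

$$h_w(a):=\sum_k(w_k-a+1)_+.$$

In particular, $w$ depends only on $\mathcal M$, and it is called the *type* of $\mathcal M$. The type of $\mathbb C[s]^m$ is $\gamma$. With $|w|:=\sum_kw_k$, three consequences follow.

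- **(P1)** $w_k\le\gamma_k$, because $y^1,\dots,y^k$ are independent and are supported on the rows with $\gamma_i\ge w_k$.
- **(P2)** If $\mathcal M\cap\mathcal H$ contains $l$ vectors independent over $\mathbb C(s)$, then $w_l\ge1$ and $\dim(\mathcal M\cap\mathcal H)=|w|\geq l$.
- **(P3)** A submodule of codimension $\delta<\infty$ over $\mathbb C$ has a type $w'$ with $|w'|=|w|-\delta$, because $h_w(a)-h_{w'}(a)=\delta$ for all sufficiently negative $a$.

### B. Analysis

The quantity

$$\Delta(w):=\binom{|w|+1}{2}+\sum_{k=1}^l\big(h_\gamma(w_k)-h_w(w_k)\big)$$

will bound the dimension of the set of matrices $P$ associated with the type $w$.

**Lemma 5.** *If $w_1\ge\dots\ge w_l\ge1$ and $w_k\le\gamma_k$ for all $k$, then $\Delta(w)\le lN^*$.*

*Proof.* The proof is by induction on $l$, with $\Delta=0$ for the empty type. Let $W=|w|$ and $\tau=w_l$. Let $\nu$ be the number of entries of $w$ equal to $\tau$, and let $L\ge l$ be the number of indices with $\gamma_i\ge\tau$.

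Deleting $w_l$ lowers the binomial coefficient by $\tau W-\binom\tau2$. It removes the summand $\rho_L-W-(L-l)(\tau-1)$ and raises $\nu-1$ other summands by one. It therefore lowers $\Delta$ by

$$D=\rho_L+(\tau-1)(W-L+l)-\binom\tau2-\nu+1.$$

The induction step is complete whenever $D\le N^*$.

*Case 1: $\tau=1$.* Here $D\le\rho_L=n-m\le N^*$.

*Case 2: $\tau\ge2$ and $W\le L$.* Here $D\le\rho_L+(\tau-1)l-\nu$. Since $\rho_L\ge\tau L+l-\nu$ and $\rho_L\ge2L\geq 2l$,

$$N^*\ge\frac{\rho_L^2}{2L}\ge\frac{\tau\rho_L}{2}+l-\nu\ge\rho_L+(\tau-2)l+l-\nu\ge D.$$

*Case 3: $\tau\ge2$ and $W>L$.* Here $\Delta$ is bounded directly. Let $Z(a):=\sum_{i>l}(\gamma_i-a+1)_+$. Only indices $i\le L$ contribute to $Z(a)$ when $a\ge\tau$, so

$$h_\gamma(w_k)-h_w(w_k)\le\rho_l-W+Z(w_k)\le\rho_l-W+(L-l)(\gamma_k-w_k)+Z(\gamma_k).$$

Summing over $k$ and using $L<W$ gives

$$\Delta(w)\le\binom{W+1}2+L(\rho_l-W)+\sum_{k\le l}Z(\gamma_k)\le\binom{\rho_l+1}2+\sum_{k\le l}Z(\gamma_k).$$

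Let $l_0+1,\dots,l_1$ be the indices $i$ with $\gamma_i=\gamma_l$, and set $\rho_0=0$. The last sum equals $(l-l_0)(l_1-l)$. The quadratic polynomial

$$z\mapsto\binom{\rho_{l_0}+(z-l_0)\gamma_l+1}{2}+(z-l_0)(l_1-z)-zN^*$$

has leading coefficient $\gamma_l^2/2-1>0$. By (1), it is nonpositive at $l_0$ and $l_1$. By convexity it is nonpositive at $l$, which proves the claim. ∎

The main result can now be stated.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $N^*$ be given by (1).*

*(a) If $N\ge N^*$, the rank condition holds for generic $C$. For such $C$, the policy and $R$ determine $Q$ among admissible rewards, and a coupled reward is determined by its policy up to a positive factor.*

*(b) If $N<N^*$, the rank condition fails for every $C$. If the system is also linear, no admissible reward is determined up to scale by its policy.*

*Proof.* By Theorem 1 and Lemma 2, only the claims about the rank condition need proof.

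(b) If $N<n-m$, some nonzero $y\in\ker B^T$ satisfies $y^Tc_j=0$ for all $j$, and $P=yy^T$ solves (10). Otherwise $lN<\binom{\rho_l+1}2$ for some $l$. Restrict $\operatorname{im}P$ to the elements of $\mathcal H$ whose last $m-l$ entries vanish. Then (10) imposes at most $lN$ linear conditions on $\binom{\rho_l+1}2$ unknowns. In both cases the real system (7) has a nonzero complex solution, and hence a nonzero real one.

(a) It suffices to find one tuple $(c_1,\dots,c_N)\in\mathbb C^{nN}$ for which (10) forces $P=0$. A maximal minor of the system (7) is then a nonzero polynomial in $C$, so it is nonzero for generic real $C$.

*Step 1: classification.* Let $P\ne0$ be symmetric with $\operatorname{im}P\subset\mathcal H$. Let $\mathcal M_P$ be the module of all polynomial vectors in the $\mathbb C(s)$-span of $\operatorname{im}P$, with rank $l$ and type $w$. By (P1) and (P2), $w$ satisfies the hypotheses of Lemma 5.

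If $y\in\mathcal M_P$ vanishes at $z_j$, then $y/(s-z_j)\in\mathcal M_P$. Hence the values of $\mathcal M_P$ at $z_j$ form a space of dimension $l$. Let

$$E_j:=\{y(z_j):y\in\operatorname{im}P\}$$

have codimension $\delta_j$ in that space, and let $\delta:=\sum_j\delta_j$.

Let $X$ be the set of matrices $P$ with given data $(l,w,\delta_1,\dots,\delta_N)$. There are finitely many such sets. They, and the sets introduced below, are described by rank and dimension conditions on polynomial matrices of bounded degree. They are therefore constructible, and their dimensions can be computed fiber by fiber.

*Step 2: the dimension of $X$.* Let $Y$ consist of the tuples $(P,y^1,\dots,y^l)$, where $P\in X$, the $y^k\in\mathcal M_P$ are independent over $\mathbb C(s)$, and $\operatorname{sl}(y^k)\ge w_k$. Each fiber over $X$ is a nonempty Zariski-open subset of a vector space of dimension $\sum_kh_w(w_k)$. Thus

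$$\dim Y=\dim X+\sum_kh_w(w_k).\tag{11}$$

Now count in the opposite order. The tuple $(y^k)$ lies in a space of dimension $\sum_kh_\gamma(w_k)$ and determines $\mathcal M_P$. The subspaces $E_j$ then lie in Grassmannians of total dimension $\sum_j\delta_j(l-\delta_j)\le(l-1)\delta$. These choices determine the submodule

$$\mathcal M':=\{y\in\mathcal M_P:\ y(z_j)\in E_j\text{ for all }j\}.$$

Since the $z_j$ are distinct, Lagrange interpolation shows that $\mathcal M'$ has codimension $\delta$ in $\mathcal M_P$. It contains $\operatorname{im}P$, so (P2) and (P3) give $\dim(\mathcal M'\cap\mathcal H)=|w|-\delta\ge l$. The symmetric matrices with image in this space form a space of dimension

$$\binom{|w|-\delta+1}2\le\binom{|w|+1}2-l\delta.$$

Adding the three contributions bounds $\dim Y$. Then (11) and Lemma 5 give

$$\dim X\le\Delta(w)-\delta\le lN-\delta.$$

*Step 3: conclusion.* For fixed $P\in X$, the tuples $(c_j)$ satisfying (10) form a subspace of codimension $\sum_j\dim E_j=lN-\delta$. Both $X$ and this subspace are unchanged by rescaling $P$. The union of these subspaces over $X$ therefore has dimension at most

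$$(\dim X-1)+nN-(lN-\delta)\le nN-1.$$

Finitely many such sets cannot cover $\mathbb C^{nN}$. ∎

**Remark 1.** The rank condition requires $\operatorname{rank}[B\ \,C]=n$, since otherwise $P=aa^T$, $M=0$ solves (7) for some $a\neq0$. When physical structure constrains $C$, equation (7) should be checked directly.

## VII. Inverse Reinforcement Learning

### A. Formulation

An online observer sees one trajectory, not the whole policy. Suppose that it knows $f$ and $g$, and that $Q=W_Q^T\sigma_Q$ for finitely many linearly independent analytic features $\sigma_Q=O(\|x\|^2)$. As in [10], the scale is fixed by taking $r_1$ as known.

The disturbance does not appear in the costate equation of (4). With $J:=\partial_x(f+gu)$, evaluated along the trajectory,

$$\dot p=-J^Tp-(\sigma_Q)_x^TW_Q,\qquad g^Tp+2Ru=0.\tag{12}$$

Following the use of such equations in [15], let $W^*:=[p(0);W_Q;r_2;\dots;r_m]$ and run the filter

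$$\dot\Xi=-J^T\Xi-[0,\ (\sigma_Q)_x^T,\ 0],\qquad\Xi(0)=[I_n,\ 0,\ 0].$$

Let $U$ be $\operatorname{diag}(u)$ without its first column, and let $\Sigma:=g^T\Xi+[0,\ 0,\ 2U]$. Then (12) becomes $\Sigma(t)W^*=b(t)$, where $b:=[-2r_1u_1;0_{m-1}]$. A history stack recorded at times $t_i$ gives the update law

$$\dot{\hat W}=\sum_i\Sigma(t_i)^T\big(b(t_i)-\Sigma(t_i)\hat W\big).\tag{13}$$

This estimator uses neither $A$, $C$, $\zeta$, nor features for the value function.

### B. Analysis

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $F_c$, and set $\omega_0:=0$.

**Theorem 4.** *In the setting of Section VII-A, suppose that the reward is coupled, the rank condition holds, and the numbers*

$$\alpha\cdot\lambda+\mathrm i\omega_j,\qquad\alpha\in\mathbb Z_{\ge0}^n,\quad0\le j\le N,\tag{14}$$

*are pairwise distinct (in particular, the disturbance has no constant mode). Then, for almost every small $(x(0),\zeta(0))$ and every $T>0$, finitely many samples from $[0,T]$ give a history stack of full column rank. With any such stack, (13) converges exponentially to $W^*$.*

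*Proof.* It suffices to show that the matrices $\Sigma(t)$, $t\in[0,T]$, have no common nonzero null vector. The error dynamics of (13) are then linear with a negative definite matrix.

*Step 1: a residual.* For a weight increment $\theta=[\tilde W_Q;\tilde r_2;\dots;\tilde r_m]$, let $q:=\tilde W_Q^T\sigma_Q$, $\tilde R:=\operatorname{diag}(0,\tilde r_2,\dots,\tilde r_m)$, and $\tilde r:=q+\mu^T\tilde R\mu$. With $X_t(x,\zeta)$ denoting the closed-loop flow, define

$$\Phi(x,\zeta):=\int_0^\infty\big[\tilde r(X_t(x,\zeta),e^{At}\zeta)-\tilde r(X_t(0,\zeta),e^{At}\zeta)\big]dt.$$

By contraction, the integral converges uniformly on a complex neighborhood of the origin. Thus $\Phi$ is analytic, $\Phi(0,\zeta)=0$, $\Phi_x(0,0)=0$, and

$$\Phi_x(f+g\mu+C\zeta)+\Phi_\zeta A\zeta+\tilde r\quad\text{is independent of }x.\tag{15}$$

The residual $\mathcal E^\theta:=g^T\Phi_x^T+2\tilde R\mu$ is linear in $\theta$.

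Suppose that $\Sigma(t)[\tilde p(0);\theta]=0$ on $[0,T]$, and hence for all $t\ge0$ by analyticity. Then $\tilde p:=\Xi[\tilde p(0);\theta]$ solves (12) with weights $\tilde W_Q$ and $\tilde R$. By this fact and the $x$-derivative of (15), both $\tilde p$ and $\Phi_x^T$ solve

$$\dot p=-(J+g\mu_x)^Tp-\tilde r_x^T.$$

Their difference $\eta:=\Phi_x^T-\tilde p$ solves the homogeneous equation, and $g^T\eta=\mathcal E^\theta$ is bounded.

Choose $K$ with $-(F_c+BK)$ Hurwitz. For small trajectories, the equation

$$\dot\eta=-(J+g\mu_x+gK)^T\eta+K^T\mathcal E^\theta$$

shows that $\eta$ is bounded. Since $J+g\mu_x$ stays close to $F_c$, every nonzero solution of the homogeneous equation grows exponentially, so $\eta=0$. Consequently $\mathcal E^\theta$ vanishes along the trajectory, and $\theta=0$ implies $\tilde p(0)=0$.

*Step 2: generic trajectories.* The Gram determinant of the map $\theta\mapsto\mathcal E^\theta(x(\cdot),\zeta(\cdot))\in L^2[0,1]$ is analytic in the initial data. It remains to show that it is not identically zero. Suppose that it is.

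By (14), the Hurwitz matrix $F_c$ has simple, nonresonant eigenvalues. Poincaré's linearization theorem [16] then gives analytic coordinates in which the undisturbed closed loop is $\dot\xi_i=\lambda_i\xi_i$. Choose a small real $x_0$ with all $\xi_i\ne0$, and a real $\bar\zeta$ with a nonzero component along every eigenvector of $A$. For the initial data $(x_0,\epsilon\bar\zeta)$, the Gram matrix is analytic in $\epsilon$ and singular. It therefore has an analytic null vector $\theta_0+\epsilon\theta_1+\cdots$ with $\theta_0\neq0$.

Let $x(t)$ be the undisturbed trajectory. The terms of order zero in $\epsilon$ give $\mathcal E^{\theta_0}(x(t),0)=0$, for all $t\ge0$ by analyticity. This is an absolutely convergent series of exponentials with distinct exponents $\alpha\cdot\lambda$, whose real parts tend to $-\infty$. Inspection of the slowest terms shows that all its coefficients vanish, so $\mathcal E^{\theta_0}(\cdot,0)=0$. The terms of order one then give

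$$\mathcal E^{\theta_1}(x(t),0)+\mathcal E^{\theta_0}_\zeta(x(t),0)e^{At}\bar\zeta=0.$$

The same argument with the exponents (14) yields $\mathcal E_\zeta^{\theta_0}(\cdot,0)=0$.

For $\theta_0$, the linear part of $\mathcal E^{\theta_0}(\cdot,0)=0$ reads $\tilde RR^{-1}B^T\Pi=\frac12B^T\Phi_{xx}(0,0)$. As in Lemma 2, coupling makes $\tilde R$ a multiple of $R$. Its first entry is zero, so $\tilde R=0$. Now $\mathcal E^{\theta_0}=O(\|\zeta\|^2)$ and (15) give (5) up to terms $O(\|\zeta\|^2)$. The rank condition and Lemmas 3(b) and 4 force $q=0$. Hence $\theta_0=0$, a contradiction. ∎

## VIII. Examples

The demonstrator simulated in [10] has the undisturbed dynamics

$$\dot x_1=x_2,\qquad\dot x_2=-x_1\Big(\frac\pi2+\tan^{-1}5x_1\Big)-\frac{5x_1^2}{2(1+25x_1^2)}+4x_2+3u,$$

with $r=x_2^2+u^2$ and $A=[0,1;-1,0]$. For every analytic $\phi=O(x_1^2)$, the reward $r+\phi'(x_1)x_2$ has the same disturbance-free policy $u=-3x_2$. Uniqueness in [10] therefore depends on the chosen features.

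Here $N^*=1$. In (7), $P=\operatorname{diag}(P_{11},0)$ and the second row of $M$ is zero. The second row of the last equation then forces $M=0$, so the rank condition holds exactly when the first row of $C$ is nonzero. It fails for the disturbance of [10], which enters with the control, and holds for $C=[1,0;0,0]$.

For the latter $C$, the quadratic terms of (3) show that the reward $r+2\epsilon x_1x_2$ has the policy

$$\mu=-3x_2-3\Big(\frac\pi2-\epsilon\Big)\frac{(\pi/2-1)\zeta_1+5\zeta_2}{(\pi/2-1)^2+25}+O(\|(x,\zeta)\|^2).$$

The weight $\epsilon$ is invisible in the feedback but can be read from the feedforward.

For the original reward, the eigenvalues of $F_c$ are real, with sum $-5$ and product $\pi/2$, so their ratio is irrational. Condition (14) therefore holds, and Theorem 4 applies to any finite independent family of analytic features of order at least two whose span contains $x_2^2$.

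With several inputs, counting equations and unknowns can give the wrong threshold. For the indices $(4,4,2,2)$ of a quadrotor linearized at hover, $P$ has 36 free entries and each mode supplies four equations, which suggests nine modes. Formula (1) gives $N^*=\max\{8,6,11,10,9\}=11$. The two long chains contain 21 of the unknowns and receive only two equations per mode.

## IX. Conclusion

A demonstrator that anticipates a disturbance can reveal parts of its reward that its disturbance-free policy hides. For analytic systems near a linearly controllable equilibrium, $N^*$ distinct modes in generic directions determine a coupled reward up to scale. For every linear system with the given controllability indices, fewer modes never do.

Necessity has been proved only for linear systems, and it remains open which nonlinearities lower the threshold. Other open problems are the threshold for disturbances confined to a given subspace, the sensitivity of the estimator to noise, and demonstrators that anticipate the disturbance imperfectly.
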